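# Sharp limits of the stochastic maximum principle for fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two limitations of the sufficient maximum principle of Biagini, Hu, Øksendal and Sulem for Wick–Itô systems
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t),$$
where $B$ is a fractional Brownian motion with Hurst parameters in $(\frac12,1)$. First, if the candidate control is interior and the derivative of $\sigma$ in $(x,u)$ is surjective along it, then the adjoint equation and the maximum condition force the adjoint process $q$ to be deterministic. Second, we measure the loss caused by dropping the trace condition of the principle. Consider hedging polynomial claims of degree at most $N\ge2$ in two independent fractional Brownian motions, only one of which is traded. The worst ratio of the variance left by the candidate to the minimal variance is infinite if $H_1+H_2\ge\frac32$. Otherwise it is
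$$\cos^{-2}\big(\pi(H_1+H_2)\big)\,\sin^{-(2N-4)}\big(\pi\max(H_1,H_2)\big),$$
exactly for $N=2$, and up to a factor between $1$ and $4N^4$ in general.

*AMS subject classifications.* Primary 93E20, 60G22, 60H05; Secondary 91G20.

*Key words and phrases:* maximum principle, Wick–Itô integral, antilocality, minimal variance hedging.

## 1 Introduction

Let $B=(B_1,\dots,B_m)$ consist of independent fractional Brownian motions on $[0,T]$ with Hurst parameters $H_k\in(\frac12,1)$, and put
$$\phi_k(s,t)=H_k(2H_k-1)|s-t|^{2H_k-2},\qquad \Phi_kh(t)=\int_0^T\phi_k(s,t)h(s)\,ds .$$
Consider the Wick–Itô system
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t),\qquad X(0)=x\in\mathbb R^n, \tag{1.1}$$
where $u$ is adapted and takes values in a closed convex set $U$. One seeks to maximize $J(u)=\mathbb E[\int_0^Tf(t,X,u)\,dt+g(X(T))]$. All coefficients are $C^1$.

Biagini, Hu, Øksendal and Sulem [BHØS] associate with this problem the Hamiltonian
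$$\mathcal H(t,x,u,p,q)=f(t,x,u)+b(t,x,u)\cdot p+\sum_{i,k}\sigma_{ik}(t,x,u)\,\Phi_kq_{ik}(t). \tag{1.2}$$
We call a control $\hat u$, with state $\hat X$, a *candidate* if there are adapted processes $p,q$ such that
$$dp(t)=-\mathcal H_x(t,\hat X(t),\hat u(t),p(t),q)\,dt+q(t)\,dB(t),\qquad p(T)=g_x(\hat X(T)), \tag{1.3}$$
$$\mathcal H(t,\hat X(t),\hat u(t),p(t),q)=\max_{v\in U}\mathcal H(t,\hat X(t),v,p(t),q)\quad\text{for a.e. }(t,\omega). \tag{1.4}$$
Theorem 5.1 of [BHØS] asserts that a candidate is optimal under integrability and concavity assumptions, together with a *trace condition* on the Malliavin derivatives of $q$, which we recall in Section 2. This condition has no counterpart for Brownian motion. It is automatic when $q$ is deterministic, as it is in the hedging problem solved in [BHØS].

This paper asks how far the principle can reach beyond deterministic $q$. There are two main results.

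*Rigidity* (Theorem 5.1). If $\hat u$ is interior and the derivative of $\sigma$ in $(x,u)$ is surjective along $(\hat X,\hat u)$, then (1.3)–(1.4) already imply that $q$ is deterministic on all of $[0,T]$. It suffices that these assumptions hold on an arbitrarily short initial interval. For $n=m=1$, surjectivity just means $(\sigma_x,\sigma_u)\ne0$. In particular, the fractional Merton problem with nonzero excess return has no candidate.

*The cost of dropping the trace condition* (Theorem 6.2). When one of two noises is traded, surjectivity fails, and each polynomial claim has exactly one polynomial candidate hedge. Let $R_N$ be the worst ratio of its mean square error to the minimal one, over claims of degree at most $N$. We prove that
$$R_2=\frac1{\cos^2(\pi(H_1+H_2))}\quad\text{if }H_1+H_2<\tfrac32,\qquad R_2=\infty\quad\text{otherwise}.$$
In the first case we also prove $R_N^{1/N}\to\sin^{-2}(\pi\max(H_1,H_2))>1$. So without the trace condition there is no choice of Hurst parameters in $(\frac12,1)$ for which candidates are optimal within a constant factor. This remains true if the Hamiltonian is conditioned on the past.

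We also characterize the quadratic claims whose candidate hedge is optimal (Theorem 6.3). Finally, an example with polynomial controls shows that the trace condition, in the form printed in [BHØS], does not ensure optimality (Proposition 5.3).

The principle of [BHØS] has been extended to an infinite horizon in [Ha], and to mean-field systems with a nonrandom noise coefficient in [ADH]. The hedging problem is studied further in [BØ]. Necessary conditions for systems with pathwise integrals are given in [HHS]. The closest negative results are due to Bender and Elliott [BE] and to Bender and Viitasaari [BV]. In [BV] it is shown that truncation of Wiener integrands at a suitable fixed time has norm greater than one. Passing to higher chaoses then gives, for each linear fractional BSDE, a square integrable terminal value with no solution. We borrow this tensorization idea. In our problem, however, the truncation time is itself a variable of the kernel. This produces the threshold $\frac32$ and requires a separate upper bound. Our rigidity theorem holds for every terminal value.

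The one-variable tools are classical. They are the antilocality of Riesz potentials [R] (see [FL] for several exponents), the Helson–Szegő argument [HS], and the norm of the Riesz projection for power weights (see [K]). We prove the versions we need. The threshold $H=\frac34$ for equal parameters corresponds, under $H\mapsto1-H$, to the threshold $\frac14$ for the Lévy area in [CQ].

## 2 Preliminaries

We work on the canonical space $\Omega=C([0,T];\mathbb R^m)$ with the completed filtration $(\mathcal F_t)$ of $B$. This is a Brownian filtration [NVV], so it is right-continuous and $\mathcal F_0$ is trivial. A process is *adapted* if it is jointly measurable and $\mathcal F_t$-measurable for a.e. $t$. The process $q$ in (1.3) is assumed to have integrable paths, so that (1.2) makes sense.

Stochastic integrals are Wick–Itô (divergence) integrals; see [DHP] and [N]. The integral of an adapted process over $[0,t]$ is $\mathcal F_t$-measurable. Write $D^\phi_{k,t}=\int_0^T\phi_k(s,t)D_{k,s}\,ds$, where $D_k$ is the Malliavin derivative with respect to $B_k$. For integrands of class $\mathbb D^{1,2}$, [N, Proposition 1.3.1] gives
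$$\mathbb E\Big[\int_0^Tv\,dB\int_0^Tw\,dB\Big]=\mathbb E\sum_k\int_0^Tv_k\,\Phi_kw_k\,dt+\Delta(v,w), \tag{2.1}$$
where
$$\Delta(v,w)=\mathbb E\sum_{j,k}\int_0^T\!\!\int_0^TD^\phi_{j,s}v_k(t)\,D^\phi_{k,t}w_j(s)\,ds\,dt .$$
With $\sigma_i$ and $q_i$ denoting rows, the trace condition is
$$\sum_i\Delta\big(\sigma_i(\cdot,X,u)-\sigma_i(\cdot,\hat X,\hat u),\,q_i\big)\le0\quad\text{for all admissible }(u,X). \tag{2.2}$$
In [BHØS, (2.13) and (5.11)] the isometry and the trace condition are printed with $\Delta$ replaced by
$$\Delta_0(v,w)=\mathbb E\sum_{j,k}\int_0^TD^\phi_{j,t}v_k(t)\,dt\int_0^TD^\phi_{k,t}w_j(t)\,dt. \tag{2.3}$$
Our two main results do not depend on which version is used.

**Polynomial claims.** Let $m=2$. A *kernel of order $(j,l)$* is a function $f(s_1,\dots,s_j,t_1,\dots,t_l)$ in $L^2([0,T]^{j+l})$ that is symmetric in the $s$-variables and in the $t$-variables. Let $I_{j,l}(f)$ be its multiple integral against $dB_1(s_i)$ and $dB_2(t_i)$. Integrals of different orders are orthogonal, and
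$$\mathbb E[I_{j,l}(f)I_{j,l}(g)]=j!\,l!\,\langle f,g\rangle,\qquad\langle f,g\rangle=\int f\,(\Phi_1^{\otimes j}\otimes\Phi_2^{\otimes l})g. \tag{2.4}$$
This inner product is positive definite, by (4.1) below. We write $\|\cdot\|$ for its norm. Let $\mathcal C_N$ be the space of sums of such integrals with $j+l\le N$, including constants.

Let $\mathcal P$ be the space of finite sums of processes $r\mapsto I_{j,l}(h(\cdot,r))$, where $h\in L^2([0,T]^{j+l+1})$ vanishes unless $r$ is the largest coordinate. These processes are adapted.

Let $\chi_1$ be the indicator that the largest coordinate is an $s$-variable, and put $\chi_2=1-\chi_1$. For $j\ge1$, symmetrization gives
$$I_{j,l}(\chi_1f)=\int_0^Tj\,I_{j-1,l}\big(f|_{s_j=r}\,\mathbf 1_{[0,r]^{j+l-1}}\big)\,dB_1(r).$$
Conversely, the kernels of $\int v\,dB_1$ with $v\in\mathcal P$ satisfy $f=\chi_1f$, and they determine $v$. The same holds for $\chi_2$ and $B_2$. Hence every $F\in\mathcal C_N$ has a unique representation
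$$F=\mathbb EF+\int_0^T\alpha\,dB_1+\int_0^T\beta\,dB_2,\qquad\alpha,\beta\in\mathcal P. \tag{2.5}$$
The two integrals are obtained by multiplying the kernels of $F$ by $\chi_1$ and by $\chi_2$.

**Angles.** If two nonzero subspaces $M,M'$ of an inner product space have maximal correlation $\rho$, then
$$\sup_{0\neq f\in M,\ g\in M'}\frac{\|f\|^2}{\|f+g\|^2}=\frac1{1-\rho^2}. \tag{2.6}$$
This follows by minimizing the denominator over scalar multiples of $g$. In particular, the left side is symmetric in $M$ and $M'$.

## 3 Unique continuation

**Lemma 3.1** *Let $H_1,\dots,H_d\in(\frac12,1)$ be distinct, let $0<\rho<T$, and let $r_k\in L^1[0,T]$ vanish on $[0,\rho]$. If $\sum_k\Phi_kr_k=0$ on a subset of $[0,\rho]$ of positive measure, then every $r_k$ is zero.*

**Proof** The sum extends to a real analytic function on $(-\infty,\rho)$, which must vanish identically. Evaluating it at $-y$, with $y>T$, gives
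$$\sum_k\sum_{\nu\ge0}H_k(2H_k-1)\binom{2H_k-2}{\nu}y^{2H_k-2-\nu}\int_\rho^Ts^\nu r_k(s)\,ds=0 .$$
The exponents are all different, and no binomial coefficient vanishes. If some moment were nonzero, the nonzero term with the largest exponent would dominate as $y\to\infty$. So all moments of each $r_k$ vanish. $\square$

For $E\subset[0,T]\times\Omega$ with adapted indicator, define the stopping time
$$\tau_E=T\wedge\inf\Big\{t:\int_0^t\mathbf 1_E(s)\,ds>0\Big\}.$$

**Theorem 3.2** *Let $H_1,\dots,H_d\in(\frac12,1)$ be distinct, and let $q=(q_1,\dots,q_d)$ be adapted with integrable paths. If $\mathbf 1_E\sum_k\Phi_kq_k$ is adapted, then the whole path $q\in L^1([0,T];\mathbb R^d)$ is $\mathcal F_{\tau_E}$-measurable. In particular, $q$ is deterministic if $\tau_E=0$ a.s.*

**Proof** Fix $\rho\in(0,T)$. Let $\omega,\omega'$ be two copies of $B$ that agree on $[0,\rho]$ and are conditionally independent given this common part. A random variable with values in a Polish space is $\mathcal F_\rho$-measurable if and only if it a.s. takes the same value at $\omega$ and $\omega'$.

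By Fubini's theorem, almost surely each of the processes $q$, $\mathbf 1_E$ and $\mathbf 1_E\sum_k\Phi_kq_k$ takes the same value at $\omega$ and $\omega'$ for a.e. $t\le\rho$. Thus $r=q(\cdot,\omega)-q(\cdot,\omega')$ vanishes on $[0,\rho]$, and $\sum_k\Phi_kr_k=0$ a.e. on $\{t\le\rho:(t,\omega)\in E\}$. This set has positive measure when $\tau_E<\rho$, and then Lemma 3.1 gives $r=0$.

Hence $q\mathbf 1_{\{\tau_E<\rho\}}$ is $\mathcal F_\rho$-measurable for every $\rho$. Right-continuity of the filtration completes the proof. $\square$

We also need a two-variable statement. It does not follow by applying Lemma 3.1 in each variable, because the operator is nonlocal in both.

**Lemma 3.3** *Let $k\in L^2([0,T]^2)$. If $k$ and $(\Phi_1\otimes\Phi_2)k$ both vanish a.e. on the triangle $\{s>t\}$, then $k=0$. Here $H_1=H_2$ is allowed.*

**Proof** We first turn $\Phi_i$ into a convolution on the line. The map $\ell(x)=T/(1+e^{-x})$ satisfies
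$$\ell(x)-\ell(y)=2\sqrt{\ell'(x)\ell'(y)}\,\sinh\frac{x-y}2 .$$
Put
$$\psi_i(x)=|2\sinh(x/2)|^{2H_i-2},\qquad\tilde k(x,y)=\ell'(x)^{H_1}\ell'(y)^{H_2}k(\ell(x),\ell(y)).$$
Then $\psi_i\in L^1(\mathbb R)$. Also $\tilde k\in L^1(\mathbb R^2)$, by the Cauchy–Schwarz inequality and $H_i>\frac12$. A change of variables shows that $\tilde G=(\psi_1\otimes\psi_2)*\tilde k$ equals $(\Phi_1\otimes\Phi_2)k(\ell(x),\ell(y))$ times a positive function. So $\tilde k$ and $\tilde G$ are integrable and vanish on $\{x>y\}$.

For $c\in\mathbb R$ define
$$A_c(z)=\iint e^{iz(y-x)-icy}\,\tilde k(x,y)\,dx\,dy,$$
and define $G_c$ in the same way from $\tilde G$. Both functions are bounded and holomorphic in the upper half-plane, and continuous up to its boundary. For real $z$,
$$G_c(z)=\Psi_1(z)\Psi_2(c-z)A_c(z),\qquad\Psi_i(z)=\int e^{-izx}\psi_i(x)\,dx. \tag{3.1}$$

The binomial series gives $\psi_1(x)=\sum_{\nu\ge0}c_\nu e^{-\lambda_\nu|x|}$, with $\lambda_\nu=\nu+1-H_1$ and $0<c_\nu=O(\nu^{1-2H_1})$. Hence
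$$\Psi_1(z)=\sum_{\nu\ge0}\frac{2c_\nu\lambda_\nu}{\lambda_\nu^2+z^2}$$
extends meromorphically to $\mathbb C$, with poles exactly at $\pm i\lambda_\nu$. The analogous statement holds for $\Psi_2$. By boundary uniqueness, (3.1) extends to the upper half-plane.

Since $\Psi_2$ has only countably many zeros, for all but countably many $c$ none of the points $c-i\lambda_\nu$ is one of them. For these $c$, the function $G_c$ can be holomorphic only if $A_c(i\lambda_\nu)=0$ for every $\nu$. These zeros violate the Blaschke condition, because $\sum_\nu\lambda_\nu/(1+\lambda_\nu^2)=\infty$. Thus $A_c\equiv0$. By continuity in $c$, the Fourier transform of $\tilde k$ vanishes. $\square$

## 4 Truncation of kernels

Let $L^2_c$ denote the compactly supported $L^2$ functions, and let $\hat f$ be the unitary Fourier transform. For $a\in(0,\frac12)^d$ and $f\in L^2_c(\mathbb R^d)$ put
$$\|f\|_a^2=\int|\hat f(\xi)|^2\prod_i|\xi_i|^{-2a_i}\,d\xi. \tag{4.1}$$
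The Fourier transform of $|x|^{2a_i-1}$ is a positive multiple of $|\xi|^{-2a_i}$. So the norm in (2.4) is a constant multiple of (4.1), with exponent $H_k-\frac12$ for each variable belonging to $B_k$.

**Lemma 4.1** *Let $a,b\ge0$ with $\gamma=a+b<\frac12$, let $c\in\mathbb R$, and put $w(\xi)=|\xi|^{-2a}|\xi-c|^{-2b}$. If $f,g\in L^2_c(\mathbb R)$ are supported in $(-\infty,0]$ and $[0,\infty)$ respectively, then*
$$\Big|\int\hat f\,\overline{\hat g}\,w\,d\xi\Big|\le\sin(\pi\gamma)\,\|\hat f\|_{L^2(w)}\|\hat g\|_{L^2(w)}.$$

**Proof** The function $A=\hat f\,\overline{\hat g}$ is bounded and belongs to the Hardy space $H^1$ of the upper half-plane. On that half-plane let $\mu(z)=e^{i\pi\gamma}z^{-2a}(z-c)^{-2b}$, using principal branches. On the real line, $|\mu|=w$ and $|\arg\mu|\le\pi\gamma$.

For $\varepsilon>0$ the function $\mu(\cdot+i\varepsilon)$ is bounded and holomorphic in the half-plane, so $\int A(\xi)\mu(\xi+i\varepsilon)\,d\xi=0$. Since $|\mu(\xi+i\varepsilon)|\le w(\xi)$, dominated convergence gives $\int A\mu=0$.

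For $|\theta|\le\pi\gamma$ we have $|1-\cos(\pi\gamma)e^{i\theta}|\le\sin(\pi\gamma)$. Therefore
$$\Big|\int Aw\Big|=\Big|\int A\,\big(w-\cos(\pi\gamma)\mu\big)\Big|\le\sin(\pi\gamma)\int|A|\,w.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

Let $P_\tau$ denote multiplication by $\mathbf 1_{(-\infty,\tau)}$.

**Lemma 4.2** *Let $a,b\in(0,\frac12)$ and $\gamma=a+b$.*

*a) The norm of $P_\tau$ for $\|\cdot\|_a$ is $1/\cos(\pi a)$. It is approached by bounded real functions that are supported in any prescribed neighbourhood of $\tau$ and vanish near $\tau$.*

*b) The norm of multiplication by $\mathbf 1_{\{t<s\}}$ for $\|\cdot\|_{(a,b)}$ is $1/\cos(\pi\gamma)$ if $\gamma<\frac12$, and is infinite otherwise. It is approached by real functions supported in $I\times I$, for any prescribed open interval $I$.*

**Proof** a) By translation we may take $\tau=0$. The upper bound follows from Lemma 4.1, with second exponent zero, and (2.6).

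For the lower bound let $f_L(x)=x^{-1/2-a}\mathbf 1_{[1,L]}(x)$. We compute the correlation of $f_L$ and $f_L(-\,\cdot)$ from the kernel $|x-y|^{2a-1}$. The substitution $y=rx$ gives
$$\frac{\int_0^\infty r^{-1/2-a}(1+r)^{2a-1}(\log L-|\log r|)_+\,dr}{\int_0^\infty r^{-1/2-a}|1-r|^{2a-1}(\log L-|\log r|)_+\,dr}\ \longrightarrow\ \frac{\mathrm B(\frac12-a,\frac12-a)}{2\,\mathrm B(\frac12-a,2a)}=\sin(\pi a)$$
as $L\to\infty$. Here $\mathrm B$ is the beta function, and the last equality follows from the reflection formula for $\Gamma$. Correlations are invariant under dilation, so (2.6) proves a).

b) Let $\gamma<\frac12$. For fixed $c$, the function $\xi\mapsto\hat f(\xi,c-\xi)$ is the Fourier transform of
$$x\mapsto(2\pi)^{-1/2}\int f(t+x,t)e^{-ict}\,dt .$$
If $f$ and $g$ are supported on opposite sides of the diagonal, Lemma 4.1 therefore applies for each $c$. Integrating in $c$ and using the Cauchy–Schwarz inequality bounds their correlation by $\sin(\pi\gamma)$. With (2.6) this gives the upper bound.

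Now let $\gamma$ be arbitrary. Choose a real $0\ne\zeta\in C_c^\infty(I)$ and a bounded real $h_0\neq0$ with compact support and $\int|\hat h_0|^2|\xi|^{-2\gamma}d\xi<\infty$. Put
$$f_\lambda(s,t)=h_0(\lambda(t-s))\,\zeta(t). \tag{4.2}$$
For large $\lambda$ this is supported in $I\times I$. Since $|\hat f_\lambda(\xi,\eta)|=\lambda^{-1}|\hat h_0(\xi/\lambda)\hat\zeta(\xi+\eta)|$, we get
$$\lambda^{1+2\gamma}\|f_\lambda\|^2_{(a,b)}=\int|\hat h_0(\xi)|^2|\xi|^{-2\gamma}\,\theta(\lambda\xi)\,d\xi,\qquad\theta(\xi)=\int|\hat\zeta(c)|^2\Big|\frac{\xi}{c-\xi}\Big|^{2b}dc. \tag{4.3}$$
Splitting the last integral at $|c-\xi|=|\xi|/2$ shows that $\theta$ is bounded and tends to $\|\zeta\|_{L^2}^2$ at infinity.

Multiplying $f_\lambda$ by $\mathbf 1_{\{t<s\}}$ replaces $h_0$ by $P_0h_0$. Fatou's lemma and dominated convergence give
$$\liminf_{\lambda\to\infty}\frac{\|\mathbf 1_{\{t<s\}}f_\lambda\|^2_{(a,b)}}{\|f_\lambda\|^2_{(a,b)}}\ge\frac{\int|\widehat{P_0h_0}|^2|\xi|^{-2\gamma}\,d\xi}{\int|\hat h_0|^2|\xi|^{-2\gamma}\,d\xi}. \tag{4.4}$$
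If $\gamma<\frac12$, the supremum of the right side over $h_0$ is $\cos^{-2}(\pi\gamma)$, by a). If $\gamma\ge\frac12$, take $h_0=\mathbf 1_{(-1,0)}-\mathbf 1_{(0,1)}$. The denominator is then finite, while the numerator diverges at $\xi=0$. $\square$

Applying part b) once for each variable bounds truncation in $d$ variables by $\cos^{-(d-1)}(\pi\gamma)$. This has the wrong exponential rate. The next estimate uses the constant of b) only once.

**Proposition 4.3** *Let $d\ge2$ and $a\in(0,\frac12)^d$, with $a_1+a_i\le\gamma<\frac12$ for all $i\ge2$. Put $K=1/\cos(\pi\gamma)$ and $\kappa=1/\cos(\pi\max_ia_i)$. Then*
$$\|\mathbf 1_{\{x_1=\max_ix_i\}}f\|_a\le(2d-1)K\kappa^{d-2}\|f\|_a,\qquad f\in L^2_c(\mathbb R^d).$$

**Proof** For $g\in L^2(\mathbb R^d)$ define $[g]\in[0,\infty]$ by
$$[g]^2=\int|\hat g|^2\prod_i|\xi_i|^{2a_i}\,d\xi.$$
Fourier transforms of test functions are dense in both weighted $L^2$ spaces. Hence
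$$[g]=\sup_{f\in L^2_c,\ \|f\|_a\le1}\Big|\int f\bar g\Big|,\qquad\|f\|_a=\sup_{g\in L^2,\ [g]\le1}\Big|\int f\bar g\Big|.$$
So multiplication by an indicator has the same norm for $[\,\cdot\,]$ as for $\|\cdot\|_a$, and we may work with $[\,\cdot\,]$.

Write $g(t)=g(t,\cdot)$, and let $[\,\cdot\,]'$ be the corresponding norm in the variables $x_2,\dots,x_d$. By the theorems of Plancherel and Tonelli,
$$[g]^2=C(a_1)\iint\frac{\big([g(t)-g(r)]'\big)^2}{|t-r|^{1+2a_1}}\,dt\,dr. \tag{4.5}$$

Let $P^i_t$ be multiplication by $\mathbf 1_{\{x_i<t\}}$, and put $(T_ig)(t)=P^i_tg(t)$. Apply Lemma 4.2 and duality after a Fourier transform in the variables not involved. This shows that $P^i_t$ has norm at most $\kappa$ for $[\,\cdot\,]'$, and that $T_i$ has norm at most $K$ for $[\,\cdot\,]$.

The operator to be estimated is $(Qg)(t)=Q_tg(t)$, where $Q_t=\prod_{i\ge2}P^i_t$. Telescoping gives
$$Q_tg(t)-Q_rg(r)=Q_r\big(g(t)-g(r)\big)+\sum_{i=2}^d\Big(\prod_{2\le j<i}P^j_t\prod_{j>i}P^j_r\Big)(P^i_t-P^i_r)g(t).$$
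Moreover,
$$(P^i_t-P^i_r)g(t)=(T_ig)(t)-(T_ig)(r)-P^i_r\big(g(t)-g(r)\big).$$
Each bracketed product has $d-2$ factors. By (4.5) and Minkowski's inequality,
$$[Qg]\le\big(\kappa^{d-1}+(d-1)\kappa^{d-2}(K+\kappa)\big)[g].$$
Since $\kappa\le K$, the result follows. $\square$

## 5 Rigidity of the stochastic maximum principle

We return to (1.1). Along a pair $(\hat X,\hat u)$ put
$$L(t)=\big(\sigma_x,\ \mathbf 1_{\{\hat u(t)\in\operatorname{int}U\}}\sigma_u\big)(t,\hat X(t),\hat u(t)).$$
We regard $L(t)$ as a linear map from the space of state and control directions into $\mathbb R^{n\times m}$.

**Theorem 5.1 (Rigidity)** *Let $(p,q)$ be an adapted solution of the equation in (1.3), with any terminal value, and suppose that (1.4) holds.*

*a) Let $E=\{L(t)\text{ is surjective}\}$. Then the whole path of $q$ is $\mathcal F_{\tau_E}$-measurable.*

*b) Suppose that $n=1$, that the $H_k$ are distinct, and that $\sigma_k(t,x,u)=c_k\sigma_0(t,x,u)+e_k(t)$ with constants $c_k\ne0$. Then the same conclusion holds with $E=\{L(t)\ne0\}$.*

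*In either case $q$ is deterministic if $\tau_E=0$ a.s. This happens, for instance, if $(\hat X,\hat u)$ is a.s. continuous at $0$ and the condition defining $E$ holds at $t=0$.*

**Proof** By (1.3),
$$\int_0^t\mathcal H_x\,ds=p(0)-p(t)+\int_0^tq\,dB,$$
and the right side is adapted. Differentiating from the left shows that $\mathcal H_x$, evaluated along the candidate, is adapted. By (1.4), $\mathcal H_u=0$ wherever $\hat u$ is interior.

Put $Z_{ik}=\Phi_kq_{ik}$. Then
$$L^{\top}Z=\Big(\mathcal H_x-f_x-b_x^{\top}p,\ -\mathbf 1_{\{\hat u\in\operatorname{int}U\}}(f_u+b_u^{\top}p)\Big)$$
is adapted.

In case a), we have $Z=(LL^{\top})^{-1}L(L^{\top}Z)$ on $E$. So each process $\mathbf 1_E\Phi_kq_{ik}$ is adapted, and Theorem 3.2 applies to each entry, with $d=1$.

In case b), $L^{\top}Z$ is the product of $\sum_k\Phi_k(c_kq_k)$ and an adapted vector that is nonzero on $E$. Theorem 3.2 applies to $(c_kq_k)_k$.

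The last assertion holds because surjectivity, nonvanishing and being interior are open conditions. $\square$

Thus, for systems with $\tau_E=0$, [BHØS, Theorem 5.1] covers nothing beyond the case of deterministic $q$ in [BHØS, Corollary 5.2]. The proof used neither concavity nor the trace condition, so weakening those hypotheses cannot produce a candidate with random $q$.

**Example 5.2** Consider the Merton problem
$$dX=(rX+\mu u)\,dt+\varsigma u\,dB,\qquad U=\mathbb R,\quad f=0,\quad g'>0,$$
with constants $r$ and $\mu,\varsigma\ne0$. It has no candidate.

Indeed, $q$ would be deterministic by Theorem 5.1. The maximum condition reads $\mu p+\varsigma\Phi q=0$, so $p(t)$ would be deterministic for a.e. $t$. The equation $dp=-rp\,dt+q\,dB$ then forces $q=0$. Hence $p=0$, which contradicts $p(T)>0$.

Without surjectivity $q$ can be random, and the form of the trace condition then matters. Besides deterministic $q$, [BHØS, Corollary 5.2] allows the alternative that $\sigma(\cdot,\hat X,\hat u)$ is deterministic. Neither this alternative nor the printed trace condition is sufficient.

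**Proposition 5.3** *For all $H_1,H_2\in(\frac12,1)$ there is a problem with $n=3$, $m=2$, smooth deterministic coefficients and concave $g$, which has a candidate $\hat u$ with the following properties. The admissible controls are the processes in $\mathcal P$ with bounded kernels.*

*(i) The Hamiltonian is concave in $(x,u)$, and $\sigma(\cdot,\hat X,\hat u)$ is deterministic.*

*(ii) Condition (2.2), with $\Delta_0$ in place of $\Delta$, holds with equality.*

*(iii) The control $\hat u$ is not optimal.*

**Proof** Choose nonzero functions $h_1\in C_c^\infty(0,T/3)$ and $h_2\in C_c^\infty(T/3,2T/3)$ with $h_1\ge0$ and $\int h_2\,\Phi_1h_1\,dt=0$. Let $U=\mathbb R$, $f=0$, $X(0)=0$, and
$$dX_1=h_1\,dB_1,\qquad dX_2=h_2\,dB_2,\qquad dX_3=u\,dB_1,\qquad g(x)=x_1x_2x_3-|x|^2-|x|^4 .$$
The Hessian of $g$ is at most $(\sqrt2|x|-2-4|x|^2)I$, so $g$ is concave.

Take $\hat u=0$ and write $Y_i=X_i(T)$ for $i=1,2$. Since $\mathcal H_x=0$ and $g_x(Y_1,Y_2,0)$ is polynomial, (2.5) solves the adjoint equation. All processes involved have bounded degree and bounded kernels, so the integrability hypotheses of the principle hold.

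We have $p_3(T)=Y_1Y_2$, and hence $q_{31}=0$ and $q_{32}=Y_1h_2$. The Hamiltonian therefore does not depend on $(x,u)$. This proves (1.4) and (i).

Only $\sigma_{31}$ depends on the control. Since $q_{31}=0$ and
$$\int_0^TD^\phi_{1,t}q_{32}(t)\,dt=\int_0^T h_2\,\Phi_1h_1\,dt=0,$$
property (ii) follows from (2.3).

Finally, for $v=Y_2\mathbf 1_{[2T/3,T]}$,
$$\frac d{d\varepsilon}J(\varepsilon v)\Big|_{\varepsilon=0}=\mathbb E\big[Y_1Y_2^2\,(B_1(T)-B_1(2T/3))\big]=\mathbb E[Y_2^2]\int_{2T/3}^T\Phi_1h_1\,dt>0.\qquad\square$$

## 6 Minimal variance hedging

Consider the market of [BHØS, Section 6]. It has a constant bond and two stocks, with $dS_1=dB_1$ and $dS_2=dB_1+dB_2$. Only one stock $S$ may be traded. Given a claim $F\in L^2(\Omega)$, one maximizes
$$-\tfrac12\,\mathbb E(F-X(T))^2,\qquad X(t)=z+\int_0^tu\,dS,\qquad U=\mathbb R .$$
The best initial value is $z=\mathbb EF$, which we fix. The terminal cost is concave in the state, and the adjoint equation is
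$$dp=q_1\,dB_1+q_2\,dB_2,\qquad p(T)=F-X(T). \tag{6.1}$$
Theorem 5.1 b) immediately gives the following.

**Corollary 6.1** *Suppose that $S=S_2$ and $H_1\ne H_2$. If a candidate exists, then $F-\hat X(T)$ is a Wiener integral with deterministic integrand. So $F$ is the sum of an exactly replicable claim and a Gaussian one.*

The claim $B_1(T)$ treated in [BHØS] is of this kind.

If $S=S_2$ and $H_1=H_2$, a rotation of $(B_1,B_2)$ reduces the problem to the case $S=S_1$. From now on let $S=S_1$, with arbitrary $H_1,H_2\in(\frac12,1)$.

Let $F\in\mathcal C_N$ have the representation (2.5). For $u\in\mathcal P$, the unique solution of (6.1) with $q_1,q_2\in\mathcal P$ has $q=(\alpha-u,\beta)$, and the Hamiltonian is $v\mapsto v\,\Phi_1q_1(t)$. The maximum condition says that $\Phi_1q_1=0$. So the only such candidate is
$$\hat u=\alpha .$$
Conditioning the Hamiltonian on $\mathcal F_t$ gives the same candidate. Indeed, $\mathbb E[\Phi_1q_1(t)\mid\mathcal F_t]=0$ implies $\mathbb E\int q_1\Phi_1q_1\,dt=0$, and hence $q_1=0$. For Brownian motion, $\alpha$ would be the optimal Kunita–Watanabe hedge.

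The error of the candidate and the minimal error are
$$\hat V(F)=\mathbb E\Big(\int_0^T\beta\,dB_2\Big)^2,\qquad V(F)=\inf_u\mathbb E\Big(F-\mathbb EF-\int_0^Tu\,dB_1\Big)^2 .$$
The infimum is over all adapted, Wick–Itô integrable $u\in L^2([0,T]\times\Omega)$. Put
$$R_N=\sup\big\{\hat V(F)/V(F):F\in\mathcal C_N,\ \hat V(F)>0\big\}.$$

**Theorem 6.2 (The cost of dropping the trace condition)** *Let $N\ge2$ and $H^*=\max(H_1,H_2)$.*

*a) If $H_1+H_2\ge\frac32$, then $R_N=\infty$.*

*b) If $H_1+H_2<\frac32$, then*
$$1\le R_N\,\cos^2\big(\pi(H_1+H_2)\big)\,\sin^{2N-4}(\pi H^*)\le4N^4, \tag{6.2}$$
*and the first inequality is an equality for $N=2$.*

*c) The value of $R_N$ is unchanged if $V(F)$ is replaced by $\operatorname{Var}F$, the error of not trading.*

**Proof** *Reduction to kernels.* Let
$$M_k=\mathcal C_N\cap\Big\{\int_0^Tv\,dB_k:v\in\mathcal P\Big\},\qquad k=1,2.$$
We first show that
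$$V(F)=\operatorname{dist}\Big(\int_0^T\beta\,dB_2,\ M_1\Big)^2. \tag{6.3}$$
Chaos projections preserve adaptedness, and integration raises the chaos order by one. So deleting the components of $u$ of order at least $N$ does not increase the error. The remaining process is a limit in $L^2([0,T]\times\Omega)$ of adapted step processes of order less than $N$ with step kernels, and these belong to $\mathcal P$. On processes of bounded order the integral is continuous for this norm. This proves (6.3).

Let $\Pi_1,\Pi_2$ be the projections of the direct sum $M_1\oplus M_2$ onto its summands. By (6.3) and (2.6),
$$R_N=\|\Pi_2\|^2=\|\Pi_1\|^2. \tag{6.4}$$
The first equality gives c). The projection $\Pi_k$ multiplies kernels by $\chi_k$, and different orders are orthogonal. So, for either choice of $k$, $R_N^{1/2}$ is the largest norm of multiplication by $\chi_k$ on kernels of order $(j,l)$ with $1\le j+l\le N$. Orders with $jl=0$ contribute at most $1$.

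*Order $(1,1)$.* Put $\gamma=H_1+H_2-1$. Here $\chi_1=\mathbf 1_{\{t<s\}}$, so Lemma 4.2 b) proves a) and gives the value of $R_2$.

For the rest of the proof let $\gamma<\frac12$, and put $K=1/\cos(\pi\gamma)$ and $\kappa=1/\sin(\pi H^*)$. By (6.4), $R_N$ is symmetric in $H_1$ and $H_2$, so we may assume $H_1\le H_2$.

*Upper bound.* Let $j,l\ge1$ and $d=j+l$. Almost everywhere, $\chi_1$ is the sum over $i\le j$ of the indicators that $s_i$ is the largest coordinate. Since $H_1\le H_2$, Proposition 4.3 applies to each of them with the present $\gamma$, $K$ and $\kappa$. Thus the norm of $\chi_1$ is at most
$$j(2d-1)K\kappa^{d-2}\le2N^2K\kappa^{N-2}.$$

*Lower bound.* Let $N\ge3$, $l=N-1$ and $\tau=T/2$. Take a bounded real $h\ne0$ on $[0,T]$ that vanishes on an open interval $I\subset(0,T)$ containing $\tau$. Let $f_\lambda$ be as in (4.2), supported in $I\times I$. Writing $\operatorname{Sym}$ for symmetrization in $t_1,\dots,t_l$, put
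$$k_\lambda=\operatorname{Sym}\big[f_\lambda(s,t_1)\,h(t_2)\cdots h(t_l)\big].$$
Since $s\in I$ on the support of $f_\lambda$, and $h$ vanishes on $I$,
$$\chi_1k_\lambda=\operatorname{Sym}\big[(\mathbf 1_{\{t<s\}}f_\lambda)\otimes(P_\tau h)^{\otimes(l-1)}\big].$$

For any kernel $f$ of order $(1,1)$ and any $e\in L^2[0,T]$, expanding the symmetrization gives
$$l\,\big\|\operatorname{Sym}[f\otimes e^{\otimes(l-1)}]\big\|^2=\|f\|^2\|e\|^{2l-2}+(l-1)\,\|f\lrcorner e\|^2\|e\|^{2l-4}, \tag{6.5}$$
where $(f\lrcorner e)(s)=\int f(s,t)\,\Phi_2e(t)\,dt$.

By Young's inequality, $\|f_\lambda\lrcorner h\|=O(\lambda^{-1})$. By (4.3), $\|f_\lambda\|$ is of exact order $\lambda^{-1/2-\gamma}$. As $\gamma<\frac12$, the second term in (6.5) is negligible for $k_\lambda$. For $\chi_1k_\lambda$ it is nonnegative. Hence
$$R_N\ge\liminf_{\lambda\to\infty}\frac{\|\mathbf 1_{\{t<s\}}f_\lambda\|^2}{\|f_\lambda\|^2}\,\Big(\frac{\|P_\tau h\|}{\|h\|}\Big)^{2N-4}.$$
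Take the supremum first over $h_0$, using (4.4), and then over $h$, using Lemma 4.2 a). This gives $R_N\ge K^2\kappa^{2N-4}$. $\square$

For example, if $H_1=H_2=0.7$, there are quadratic claims whose candidate hedge leaves more than ten times the variance of the unhedged claim. If $H_1=H_2\ge\frac34$, this factor is unbounded.

It remains to ask when the trace condition holds. By (2.1), the left side of (2.2) is here
$$\mathbb E\Big[\int_0^T(u-\alpha)\,dB_1\int_0^T\beta\,dB_2\Big].$$
So (2.2) holds for all $u\in\mathcal P$ exactly when the candidate is optimal. For quadratic claims this happens only in the obvious case.

**Theorem 6.3** *Let $F\in\mathcal C_N$. If the candidate $\alpha$ is optimal, then $\mathbb E[\beta(t)\mid B_1]$ is deterministic for a.e. $t$. For $N=2$, the candidate is optimal if and only if $\beta$ is a functional of $B_2$ alone.*

**Proof** Let $j\ge1$, and let $f$ be the kernel of order $(j,1)$ of $\int\beta\,dB_2$. It vanishes on $\{s_1>t\}$. By (6.3), optimality implies that $f$ is orthogonal to all kernels of the form $\chi_1g$. Therefore $(\Phi_1^{\otimes j}\otimes\Phi_2)f$ also vanishes on $\{s_1>t\}$.

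Apply $\Phi_1$ to $f$ in each of the variables $s_2,\dots,s_j$. For a.e. value of these variables, the resulting function of $(s_1,t)$ satisfies the hypotheses of Lemma 3.3, so it is zero. Since the tensor powers of $\Phi_1$ are injective, $f=0$. Thus $\beta$ has no component of order $(j,0)$ with $j\ge1$, which is the first assertion.

For $N=2$, the only remaining components of $\beta$ have orders $(0,0)$ and $(0,1)$. Conversely, if $\beta$ has only such components, then $\int\beta\,dB_2$ is orthogonal to $M_1$, and the candidate is optimal by (6.3). $\square$

**Remark** We do not know whether the characterization for $N=2$ extends to every degree. Nor do we claim that the factor $4N^4$ in (6.2) is optimal. It affects neither the exponential rate in $N$ nor, for fixed $N$, the order of blow-up as $H_1+H_2\uparrow\frac32$.
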